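\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,bm,cite}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\Nu}{\mathcal{N}}
\newcommand{\dd}{\,{\rm d}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\pb}{\begin{IEEEproof}}
\newcommand{\pe}{\end{IEEEproof}}

\begin{document}
\title{\LARGE \bf Robust Optimal Consensus with Mixed Unknown Control Directions: An Exact Condition on the Nussbaum Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which Nussbaum functions can be shared by coupled agents whose control directions are unknown and may differ. We first find the least input energy that drives the adaptive parameter of one Nussbaum loop from rest to a given level. This leads to an explicit condition that is necessary and sufficient for scalar loops with a common function and constant gains to stay bounded under every interconnection of finite $L_2$ gain. The same condition is necessary and sufficient for a known real-time gradient controller, suitably tuned, to bring integrator chains to optimal consensus under all finite-gain perturbations. Here the costs are strongly convex with Lipschitz gradients, and the digraph is strongly connected and weight-balanced. The functions $\theta^2\sin\theta$ and $e^{\theta^2}\sin\theta$ meet the condition for every sign pattern, so they need no same-sign assumption. The strengthened class of Nussbaum functions previously used for this controller is neither necessary nor sufficient: one of its members gives unbounded trajectories for two unperturbed agents with opposite directions.
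\end{abstract}

\section{Introduction}

In optimal consensus, a network of agents must agree on the minimizer of a sum of private costs. Continuous-time algorithms are well understood for single integrators \cite{kia}. Higher-order agents can be treated by letting each of them track a reference produced by such an algorithm \cite{embedded}.

When the sign of an agent's input gain is unknown, the classical tracking law is $u=\Nu(\theta)\zeta$, $\dot\theta=\zeta^2$, where $\zeta$ is an error signal and $\Nu$ is a Nussbaum function \cite{nussbaum,wb}. Tang \cite{tang} combined this law with a reference generator. If the agents know their cost functions, the generator runs autonomously and the adaptive loops do not interact. If they only measure gradients at their current outputs, the generator couples all the loops. For this second case, \cite[Theorem 2]{tang} assumes that all gains have the same sign and that $\Nu$ lies in a strengthened class, which excludes $\theta^2\sin\theta$.

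These two restrictions recur in the literature on multiple Nussbaum gains \cite{clrw,ding,chen}. The usual analysis adds the Lyapunov inequalities of all agents, and in that sum the contributions of oppositely directed agents can cancel. There are several ways around this difficulty. One can give different functions to different agents \cite{huang}, or use protocols that permit a separate estimate for each agent \cite{peng,tang15}. Subsystem-wise designs with particular Nussbaum functions go back at least to \cite{ye}. One can also change the feedback law, for example to nonlinear PI control \cite{wps} or funnel control \cite{funnel}. All these works give sufficient conditions for particular designs. To our knowledge, it has not been determined what a network actually requires of the classical law.

We answer this question for interconnections of finite $L_2$ gain. For a sign $\sigma=\pm1$, define
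\begin{align}
M_\sigma(\theta)&=\max_{0\le\tau\le\theta}\Big(-\sigma\int_0^\tau\Nu\Big),\nonumber\\
Q_\sigma(s)&=\frac1s\int_0^s\Big(\frac{M_\sigma(\theta)}{\theta}\Big)^2\dd\theta.\label{eq:Q}
\end{align}
Let $\Sigma$ be the set of signs present in the network. The condition is
\begin{equation}\label{eq:C}
\limsup_{s\to\infty}\ \min_{\sigma\in\Sigma}Q_\sigma(s)=\infty .
\end{equation}
Nussbaum's definition turns out to be equivalent to $\min_{\sigma=\pm1}\limsup_{s}Q_\sigma(s)=\infty$. Passing from one loop to a network with mixed directions therefore exchanges the minimum and the upper limit.

The contributions are as follows. First, we find the exact nonlinear $L_2$ gain of a Nussbaum loop started at rest (Theorem~\ref{thm:gain}). Second, for a common function and constant gains, we prove that \eqref{eq:C} is necessary and sufficient for boundedness under all finite-gain interconnections (Theorem~\ref{thm:net}). Third, under the cost and graph assumptions of \cite{tang}, we show that \eqref{eq:C} is also the exact condition for its suitably tuned real-time gradient controller to achieve optimal consensus robustly (Theorem~\ref{thm:opt}). This removes both restrictions above for the usual Nussbaum functions. Sufficiency extends to time-varying gains and, separately, to uncertain nonlinear agents (Theorem~\ref{thm:ext}). Finally, we show that the strengthened class does not suffice for mixed directions, even without perturbations (Theorem~\ref{thm:counter}).

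Section~\ref{sec:pre} collects notation and known facts, and Section~\ref{sec:form} states the problem. The results are proved in Section~\ref{sec:main}. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|w\|_t=(\int_0^t|w|^2)^{1/2}$. The all-one vector in $\R^N$ is $\bm1$, and $\Pi=I-\bm1\bm1^\top/N$. Solutions of differential equations are locally absolutely continuous and are defined on an interval $[0,T)$ with $T\le\infty$. Their inputs are square integrable on compact subintervals.

A digraph with weights $a_{ij}\ge0$ has the Laplacian $L$ given by $(Lr)_i=\sum_ja_{ij}(r_i-r_j)$. Suppose it is strongly connected and weight-balanced. Then $L\Pi=\Pi L=L$, the range of $L$ is $\bm1^\perp$, and $r^\top Lr\ge\lambda_2|\Pi r|^2$. Here $\lambda_2>0$ is the second smallest eigenvalue of $(L+L^\top)/2$.

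Throughout, $\Nu\colon[0,\infty)\to\R$ is locally Lipschitz and $G(\theta)=\int_0^\theta\Nu$. It is a \emph{Nussbaum function} if
\begin{equation}\label{eq:A}
\limsup_{\theta\to\infty}\frac{G(\theta)}\theta=\infty,\qquad
\liminf_{\theta\to\infty}\frac{G(\theta)}\theta=-\infty .
\end{equation}
Let $G_\pm(\theta)=\int_0^\theta\max\{\pm\Nu,0\}$. The strengthened class used in \cite{tang} consists of the \emph{type B} functions of \cite{chen}. These satisfy, for both choices of sign,
\begin{equation}\label{eq:B}
\lim_{\theta\to\infty}\frac{G_\pm(\theta)}\theta=\infty,\qquad
\limsup_{\theta\to\infty}\frac{G_\pm(\theta)}{G_\mp(\theta)}=\infty .
\end{equation}

We use three known facts.

(F1) \emph{Hardy's inequality} \cite{hlp}. If $P(\theta)=\int_0^\theta p$ with $p\in L_2(0,\infty)$, then $\int_0^\infty(P/\theta)^2\dd\theta\le4\int_0^\infty p^2$.

(F2) \emph{Riesz's criterion} \cite{riesz}. Suppose $\sum_k|P(s_{k+1})-P(s_k)|^2/(s_{k+1}-s_k)\le C$ for every partition of a compact interval. Then $P$ is absolutely continuous there and $\int(P')^2\le C$.

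(F3) For a $C^1$ diffeomorphism of $\R^n$, call a fixed point unstable if the derivative there has an eigenvalue of modulus greater than one. The points whose orbits converge to an unstable fixed point form a Lebesgue null set \cite{lee}. The fixed points need not be isolated.

\section{Problem Formulation}\label{sec:form}

Consider $N\ge2$ agents
\begin{equation}\label{sys:agent}
y_i^{(n_i)}=b_iu_i+d_i,\qquad i=1,\dots,N,
\end{equation}
with scalar outputs $y_i$, scalar inputs $u_i$ and orders $n_i\ge1$. The constants $b_i\ne0$ are unknown, and $\Sigma=\{\operatorname{sgn}b_1,\dots,\operatorname{sgn}b_N\}$. The signal $d_i$ is an unmeasured perturbation. Agent $i$ has a cost $f_i\colon\R\to\R$, of which it only measures the real-time gradient $\nabla f_i(y_i)$. We keep the two standing assumptions of \cite{tang}.

\begin{ass}\label{ass:cost}
Each $f_i$ is $\underline l$-strongly convex and has an $\bar l$-Lipschitz gradient, where $0<\underline l\le\bar l$.
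\end{ass}

\begin{ass}\label{ass:graph}
The communication digraph is strongly connected and weight-balanced.
\end{ass}

Let $y^\star$ be the minimizer of $\sum_if_i$. The plant error $x$ collects all the quantities $y_i-y^\star,\dot y_i,\dots,y_i^{(n_i-1)}$.

Choose monic Hurwitz polynomials $p_i$ of degree $n_i-1$ and constants $\alpha,\beta,\e>0$. The real-time gradient controller of \cite{tang} is
\begin{subequations}\label{ctr}
\begin{align}
u_i&=\Nu(\theta_i)\zeta_i,\qquad\dot\theta_i=\zeta_i^2,\qquad\theta_i(0)\ge0,\label{ctr:a}\\
\zeta_i&=p_i\big(\e\tfrac{\rm d}{{\rm d}t}\big)y_i-p_i(0)r_i,\label{ctr:b}\\
\dot r&=-\alpha\nabla\tilde f(y)-\beta Lr-Lv,\qquad\dot v=\alpha\beta Lr,\label{ctr:c}
\end{align}
\end{subequations}
where $\tilde f(y)=\sum_if_i(y_i)$.

We call $d$ \emph{admissible} along a solution on $[0,T)$ if there are constants $c,\gamma\ge0$ such that
\begin{equation}\label{eq:adm}
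\|d\|_t\le c+\gamma\|x\|_t,\qquad0\le t<T .
\end{equation}
These constants are unknown and may be arbitrarily large. The class includes $d=0$, disturbances of finite energy, globally Lipschitz couplings that vanish at $x=0$, and stable linear or delayed couplings driven by $x$.

A controller achieves \emph{robust optimal consensus} if, along every solution with admissible $d$, all states and controls are bounded, and $x(t)\to0$ when $T=\infty$.

\begin{rem}
For $d=0$, boundedness implies that maximal solutions are global. Robust optimal consensus thus includes the goal of \cite{tang}.
\end{rem}

\section{Main Result}\label{sec:main}

We first reduce the closed loop to a network of scalar Nussbaum loops. We then study one loop, pass to the network, and return to optimal consensus.

\subsection{Reduction to Scalar Loops}

The following lemma does not involve \eqref{ctr:a}. Its coordinates and Lyapunov function are taken from \cite{tang}. Since $\bm1^\top\nabla\tilde f(y^\star\bm1)=0$, we can choose $v^\star$ with $Lv^\star=-\alpha\nabla\tilde f(y^\star\bm1)$. Put
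\[
\bar r=r-y^\star\bm1,\quad q=\Pi(v-v^\star+\alpha\bar r),\quad\xi=(\bar r,q).
\]

\begin{lem}\label{lem:red}
Suppose Assumptions \ref{ass:cost}--\ref{ass:graph} hold, and let
\[
\alpha\ge\max\Big\{1,\frac{2\bar l^2}{\underline l\lambda_2}\Big\},\qquad
\beta\ge1+\alpha+\frac{4\alpha^2|L|^2}{\lambda_2^2}.
\]
There is $\e^\star>0$, independent of the $b_i$, with the following property. For $0<\e<\e^\star$ and any inputs $u,d$, every solution of \eqref{sys:agent}, \eqref{ctr:b}, \eqref{ctr:c} satisfies
\begin{gather}
\dot\zeta_i=\e^{n_i-1}(b_iu_i+d_i)+g_i,\label{eq:zeta}\\
\|x\|_t+\|\xi\|_t+\|g\|_t\le c_0+C\|\zeta\|_t,\label{eq:red1}\\
\|\Pi r\|_t\le c_0+C\|x\|_t.\label{eq:red2}
\end{gather}
Here $g_i$ is a fixed linear combination of $\dot r_i$ and entries of $x$, and $c_0,C$ do not depend on $t$. Moreover, $\Pi r$ is bounded whenever $x$ is.
\end{lem}

\pb
Let $h=\nabla\tilde f(y)-\nabla\tilde f(y^\star\bm1)$ and $\rho=\Pi r$. Then \eqref{ctr:c} gives
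\begin{align*}
\dot{\bar r}&=-\alpha h-(\beta-\alpha)L\rho-Lq,\\
\dot q&=-\alpha^2\Pi h+\alpha^2L\rho-\alpha Lq .
\end{align*}
Set $W_0=\frac12|\rho|^2+\frac1{2\alpha^3}|q|^2$ and $W=\frac12|\bar r|^2+\frac1{2\alpha^3}|q|^2$. We have
\begin{align*}
\dot W_0&=S-\alpha\rho^\top h-\alpha^{-1}q^\top h,\\
\dot W&=S-\alpha\bar r^\top h-\alpha^{-1}q^\top h,
\end{align*}
with a common quadratic form $S$. By Young's inequality and the choice of $\beta$,
\begin{align*}
S&\le-(\beta-\alpha)\lambda_2|\rho|^2+2|L||\rho||q|-\frac{\lambda_2}{\alpha^2}|q|^2\\
&\le-\lambda_2|\rho|^2-\frac{3\lambda_2}{4\alpha^2}|q|^2 .
\end{align*}
Since $|h|\le\bar l|x|$, the estimate for $W_0$ gives \eqref{eq:red2} and the last assertion.

Let $e=y-r$ and split $h=h_0+h_1$, where $h_0=\nabla\tilde f(r)-\nabla\tilde f(y^\star\bm1)$. Then $\bar r^\top h_0\ge\underline l|\bar r|^2$, $|h_0|\le\bar l|\bar r|$ and $|h_1|\le\bar l|e|$. Using
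\[
\frac{\bar l}{\alpha}|q||\bar r|\le\frac{\lambda_2}{4\alpha^2}|q|^2+\frac{\bar l^2}{\lambda_2}|\bar r|^2,
\]
we obtain
\[
\dot W\le-\frac{\alpha\underline l}2|\bar r|^2-\frac{\lambda_2}{2\alpha^2}|q|^2+\bar l(\alpha|\bar r|+|q|)|e| .
\]
Hence $\|\xi\|_t+\|\dot r\|_t\le c_0+C_1\|e\|_t$ with $C_1$ independent of $\e$. Here and below, $c_0$ may change from line to line.

For $n_i\ge2$, let $z_i=(e_i,\e\dot y_i,\dots,\e^{n_i-2}y_i^{(n_i-2)})$. With $A_i$ the companion matrix of $p_i$,
\begin{equation}\label{eq:z}
\e\dot z_i=A_iz_i+(0,\dots,0,1)^\top\zeta_i-\e(1,0,\dots,0)^\top\dot r_i .
\end{equation}
For $n_i=1$, the vector $z_i$ is absent and $e_i=\zeta_i$. The $L_2$ gain of a stable linear system is unchanged by a scaling of time. Therefore
\[
\|z\|_t+\|e\|_t\le c_0+C_2(\|\zeta\|_t+\e\|\dot r\|_t)
\]
with $C_2$ independent of $\e$. Take $\e^\star=1/(2C_1C_2)$. The two estimates then bound $\|z\|_t$, $\|\xi\|_t$ and $\|\dot r\|_t$ by $c_0+C\|\zeta\|_t$. Differentiating \eqref{ctr:b} gives \eqref{eq:zeta}. Since $x$ is a linear function of $(z,\zeta,\bar r)$, we get \eqref{eq:red1}.
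\pe

\subsection{The Exact Gain of One Loop}

Consider the loop
\begin{equation}\label{sys:one}
\dot\zeta=b\Nu(\theta)\zeta+w,\qquad\dot\theta=\zeta^2,
\end{equation}
and put $K=-bG$. Along its solutions,
\begin{equation}\label{eq:energy}
\frac{\rm d}{{\rm d}t}\Big(\frac{\zeta^2}2+K(\theta)\Big)=\zeta w .
\end{equation}
Thus $K$ acts as a potential, and $\theta$ can pass a peak of $K$ only if the input does enough work. To measure the cost, define for any $C^1$ function $K$ with $K(0)=0$
\begin{align*}
H_K(s)&=\inf\Big\{\int_0^s(P')^2:\ P(0)=0,\ P\ge K\text{ on }[0,s]\Big\},\\
J_K(s)&=\int_0^\infty\frac{M(\min\{\theta,s\})^2}{\theta^2}\dd\theta .
\end{align*}
Here $P$ is absolutely continuous and $M(\theta)=\max_{[0,\theta]}K$. Also let $Q_K(s)=s^{-1}\int_0^s(M/\theta)^2\dd\theta$. For $K=-bG$ we have $Q_K=b^2Q_{\operatorname{sgn}b}$.

The function $J_K$ is continuous and nondecreasing. It equals $sQ_K(s)+M(s)^2/s$, and so
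\begin{equation}\label{eq:JQ}
M(s)^2\le sJ_K(s),\qquad Q_K(s)\le\frac{J_K(s)}s\le4Q_K(2s).
\end{equation}
The next comparison is of the kind known from Hardy inequalities on monotone functions \cite{sawyer}.

\begin{lem}\label{lem:HJ}
We have $\frac14J_K(s)\le H_K(s)\le J_K(s)$. Moreover, there is a nondecreasing absolutely continuous $P_s$ on $[0,\infty)$ with $P_s(0)=0$, $P_s\ge K$ on $[0,s]$ and $\int_0^\infty(P_s')^2=J_K(s)$.
\end{lem}

\pb
If $P$ is feasible for $H_K(s)$, then $\int_0^{\min\{\theta,s\}}|P'|\ge M(\min\{\theta,s\})$. The lower bound follows from (F1).

Now set $P_s(\theta)=\int_0^s\min\{\theta/\tau,1\}\dd M(\tau)$. Then $P_s\ge M$ on $[0,s]$. Its derivative is $\int_\theta^s\tau^{-1}\dd M(\tau)$ for $\theta<s$ and zero for $\theta>s$. Hence
\[
\int_0^\infty(P_s')^2=\int_0^s\!\!\int_0^s\frac{{\rm d}M(\tau)\dd M(\tau')}{\max\{\tau,\tau'\}}=J_K(s),
\]
where the last step uses $1/\tau=\int_\tau^\infty\theta^{-2}\dd\theta$.
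\pe

\begin{lem}\label{lem:bar}
Let $\theta$ be continuous on $[0,T)$, and let $c_1,c_2\ge0$. Suppose that for all $t<T$,
\[
\|\zeta\|_t^2\le\theta(t),\qquad K(\theta(t))\le c_1+c_2\theta(t)+\int_0^t\zeta w .
\]
Then
\[
H_K(\theta(t))^{1/2}\le c_3+c_2\theta(t)^{1/2}+\|w\|_t,
\]
where $c_3$ depends only on $K$, $c_1$ and $\theta(0)$. If $c_1=\theta(0)=0$, one can take $c_3=0$.
\end{lem}

\pb
Fix $t$. Define $P(\|\zeta\|_\tau^2)=\int_0^\tau|\zeta w|$ for $\tau\le t$, and extend $P$ as a constant beyond $\|\zeta\|_t^2$. On every time interval, $(\int|\zeta w|)^2\le\int\zeta^2\int w^2$. Hence $P$ is well defined, and (F2) gives $\int(P')^2\le\|w\|_t^2$.

Since $P$ is nondecreasing and $\|\zeta\|_\tau^2\le\theta(\tau)$, we have $K(s)\le c_1+c_2s+P(s)$ for every $s$ between $\theta(0)$ and $\theta(t)$. Let $c_3$ be the largest of $c_1$, $\max_{[0,\theta(0)]}K$ and $\max_{[0,1]}|K'|$. Then
\[
s\mapsto c_3\min\{s,1\}+c_2s+P(s)
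\]
is feasible for $H_K(\theta(t))$. The triangle inequality in $L_2$ gives the claim. If $c_1=\theta(0)=0$, the first term is not needed.
\pe

Conversely, a profile $P$ above $K$ can be turned into a trajectory. Let $P$ be absolutely continuous on $[\theta_0,\theta_1]$ with $P'\in L_2$. Suppose $E=P-K$ is positive in the interior and $\int_{\theta_0}^{\theta_1}E^{-1}<\infty$. Define $\theta(t)$, $\zeta$ and $w$ by
\begin{equation}\label{eq:real}
t=\int_{\theta_0}^{\theta(t)}\frac{{\rm d}s}{2E(s)},\quad\zeta=\sqrt{2E(\theta)},\quad w=P'(\theta)\zeta .
\end{equation}
Then $\dot\theta=\zeta^2$ and $\dot\zeta=E'(\theta)\zeta=b\Nu(\theta)\zeta+w$. This solution of \eqref{sys:one} goes from $\theta_0$ to $\theta_1$ in finite time, and
\begin{equation}\label{eq:cost}
\|w\|_t^2=\int_{\theta_0}^{\theta(t)}(P')^2 .
\end{equation}

\begin{thm}\label{thm:gain}
Let \eqref{sys:one} start from $\zeta(0)=\theta(0)=0$, and let $K=-bG$. For every $s>0$, the infimum of $\|w\|_t^2$ over all inputs $w$ and times $t$ with $\|\zeta\|_t^2=s$ equals $H_K(s)$.
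\end{thm}

\pb
The lower bound follows from \eqref{eq:energy} and Lemma~\ref{lem:bar} with $c_1=c_2=0$. For the upper bound, take any feasible $P$ with $P'\in L_2$. Apply \eqref{eq:real} to $P(\theta)+\delta\theta^{2/3}$, for which $E(0)=0$ and $E\ge\delta\theta^{2/3}$. Then let $\delta\downarrow0$ in \eqref{eq:cost}.
\pe

\subsection{The Exact Condition for a Network}

We now couple $N$ loops with constant gains $b_i\neq0$:
\begin{equation}\label{sys:net}
\dot\zeta_i=b_i\Nu(\theta_i)\zeta_i+w_i,\quad\dot\theta_i=\zeta_i^2,\quad\theta_i(0)\ge0 .
\end{equation}
A solution on $[0,T)$ has \emph{finite interconnection gain} if, for some $c,\gamma\ge0$,
\begin{equation}\label{eq:fg}
\|w\|_t\le c+\gamma\|\zeta\|_t,\qquad0\le t<T .
\end{equation}

\begin{thm}\label{thm:net}
Let $\Sigma$ be the set of signs of the $b_i$.

(i) If \eqref{eq:C} holds, then along every solution of \eqref{sys:net} with finite interconnection gain, $\theta$ and $\zeta$ are bounded and $\zeta\in L_2$. If $T=\infty$, then $\zeta(t)\to0$.

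(ii) If \eqref{eq:C} fails, there is a solution with finite interconnection gain along which $\theta$ and $\zeta$ are unbounded. It can be chosen so that at most one $\zeta_i$ is nonzero at each time.
\end{thm}

\pb
Write $K_i=-b_iG$, $H_i=H_{K_i}$, $J_i=J_{K_i}$ and $\Theta(t)=\max_i\theta_i(t)$.

(i) At each time, apply Lemma~\ref{lem:bar} to a loop with $\theta_i(t)=\Theta(t)$. This gives
\begin{equation}\label{eq:key}
\min_iH_i(\Theta(t))^{1/2}\le c_3+\max_i\|w_i\|_t .
\end{equation}
By \eqref{eq:fg}, the right side is at most $c_3+c+\gamma\sqrt{N\Theta(t)}$. If $\Theta$ were unbounded, it would take all large values, and so $\min_iH_i(s)=O(s)$. By Lemma~\ref{lem:HJ} and \eqref{eq:JQ}, this contradicts \eqref{eq:C}. Hence $\theta$ is bounded. Then $\zeta$, $w$ and $\dot\zeta$ lie in $L_2(0,T)$, which gives the remaining claims.

(ii) Keep one loop for each sign in $\Sigma$, and set $\zeta_i=\theta_i=w_i=0$ for all others. By \eqref{eq:JQ}, there is $C$ such that the kept loops satisfy
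\begin{equation}\label{eq:fail}
\min_iJ_i(s)\le Cs,\qquad s\ge1 .
\end{equation}

Suppose first that $J_i(s)/s$ is bounded on $[1,\infty)$ for some $i$. By \eqref{eq:JQ}, $K_i(\theta)\le\mu\theta$ for all $\theta\ge0$ and some $\mu\ge0$. Take $\theta_i(0)=0$, $\zeta_i(0)=1$ and $w_i=(\mu+1)\zeta_i$, and leave all other loops at rest. Then \eqref{eq:energy} gives $\dot\theta_i=\zeta_i^2\ge1+2\theta_i$. The maximal solution has the required properties.

Otherwise two loops are kept, say $1$ and $2$. Their signs are opposite, and neither $J_i(s)/s$ is bounded. We let them advance in turns, so that the output energy already produced pays for the next move.

\emph{Step 1: Levels.} Enlarge $C$ so that $J_1(1),J_2(1)\le C$. The closed sets $F_i=\{s\ge1:J_i(s)\le Cs\}$ cover $[1,\infty)$. By connectedness, a subinterval that misses $Z=F_1\cap F_2$ lies in one of them. Neither contains a half-line, so $Z$ is unbounded. Define
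\[
s_0=1,\qquad s_{n+1}=\min\big(Z\cap[8s_n,\infty)\big).
\]
Then $[8s_n,s_{n+1}]\subset F_{i_n}$ for some $i_n\in\{1,2\}$. By monotonicity, $J_{i_n}(s)\le8Cs$ on $[s_n,s_{n+1}]$.

Each $s_n$ lies in $Z$, and $K_1$ is a negative multiple of $K_2$. Hence \eqref{eq:JQ} gives a constant $\mu>0$ such that, for all $n$,
\begin{align}
|K_1|,\,|K_2|&\le\mu s_n\quad\text{on }[0,s_n],\label{eq:mu1}\\
K_{i_n}(\theta)&\le\mu\theta\quad\ \,\text{on }[s_n,s_{n+1}].\label{eq:mu2}
\end{align}

\emph{Step 2: Resting points.} Let $\tau_{i,n}$ maximize $K_i(\theta)-8\mu|\theta-s_n/2|$ over $[0,s_n]$. Comparison with $\theta=s_n/2$ and \eqref{eq:mu1} show that $s_n/4\le\tau_{i,n}\le3s_n/4$. Maximality also gives
\begin{equation}\label{eq:cone}
K_i(\theta)\le K_i(\tau_{i,n})+8\mu|\theta-\tau_{i,n}|\quad\text{on }[0,s_n].
\end{equation}
Start from $\theta_i(0)=\tau_{i,0}$ and $\zeta_i(0)=0$. A loop with $\zeta_i=0$ stays at rest while $w_i=0$.

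\emph{Step 3: One move.} At the start of stage $n\ge0$, loop $i=i_n$ rests at $\tau_{i,m}$ for some $m\le n$. We move it to $\tau_{i,n+1}$ while the other loop rests. Let $P_{s_n}$ be the profile of Lemma~\ref{lem:HJ} for $K_i$, and put
\[
R(\theta)=P_{s_n}(\theta)+\Gamma\theta,\qquad\Gamma=8(9\mu+1).
\]
Since $s_n\in Z$, we have $\int(P_{s_n}')^2\le Cs_n$ and $0\le P_{s_n}(\theta)\le\sqrt{Cs_n\theta}$.

On $[s_m,s_{n+1}/8]$ set $P=R$. There $P-K_i\ge\theta$, by Lemma~\ref{lem:HJ} for $\theta\le s_n$ and by \eqref{eq:mu2} for $\theta\ge s_n$.

Two end intervals remain. Each lies between $\tau$ and $\tau'$, where $(\tau,\tau',s)$ is
\[
(\tau_{i,m},\,s_m,\,s_m)\quad\text{or}\quad(\tau_{i,n+1},\,s_{n+1}/8,\,s_{n+1}).
\]
In both cases $s/8\le|\tau'-\tau|\le s$ and $s/8\le\tau'\le s$. On such an interval set
\[
P(\theta)=K_i(\tau)+\ell\,\eta^{2/3},\qquad\eta=\frac{|\theta-\tau|}{|\tau'-\tau|},
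\]
where $\ell=R(\tau')-K_i(\tau)$. This makes $P$ continuous. By \eqref{eq:mu1},
\[
(8\mu+1)s\le\ell\le\sqrt{Cs_ns}+(\Gamma+\mu)s .
\]
Together with \eqref{eq:cone}, this gives
\[
P-K_i\ge(8\mu+1)s\eta^{2/3}-8\mu s\eta\ge s\eta^{2/3}.
\]
Thus $1/(P-K_i)$ is integrable, and $P-K_i$ vanishes exactly at the two resting points. Formula \eqref{eq:real} therefore moves the loop from rest to rest in finite time.

\emph{Step 4: Energy.} On an end interval,
\[
\int(P')^2=\frac{4\ell^2}{3|\tau'-\tau|}=O(s_n+s).
\]
We have $s\le s_n$ on the first end interval and $s\le8\theta$ on the second. The middle interval contributes at most $2Cs_n+2\Gamma^2\theta$ up to level $\theta$. By \eqref{eq:cost}, the input energy spent in stage $n$ up to level $\theta$ is at most $C_1(s_n+\theta)$, with $C_1$ independent of $n$.

Since $s_{k+1}\ge8s_k$, all earlier stages together cost at most $3C_1s_n$. Throughout stage $n$ we have $\Theta\ge s_n/4$. Consequently
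\[
\|w\|_t^2\le17C_1\Theta(t)\le17C_1(1+\|\zeta\|_t^2),
\]
which proves \eqref{eq:fg}. Finally, $\zeta_i^2\ge2\theta_i$ when $\theta_i=s_{n+1}/8$ in stage $n$. Hence $\theta$ and $\zeta$ are unbounded.
\pe

\begin{rem}
The signal in (ii) can be generated by a stable linear time-varying interconnection, through a device familiar from converse small-gain theorems \cite{shamma}. Choose $t_k$ with $\|\zeta\|_{t_k}^2=2^k$. Let $\zeta^k$ be the restriction of $\zeta$ to $(t_{k-1},t_k]$, and $w^k$ that of $w$ to $(t_k,t_{k+1}]$. The operator
\[
\Delta=\sum_{k\ge1}w^k\,\frac{\langle\zeta^k,\cdot\rangle}{\langle\zeta^k,\zeta^k\rangle}
\]
is linear and causal, and it is bounded on $L_2$ by \eqref{eq:fg}. The difference $w-\Delta\zeta$ is supported in $[0,t_1]$ and has finite energy.
\end{rem}

\begin{rem}
Part (i) cannot be deduced from the summed inequality $\sum_ib_iG(\theta_i)\ge-c(1+\sum_i\theta_i)$ alone. If $b_1=-b_2$, that inequality holds along $\theta_1=\theta_2\to\infty$ for every $\Nu$. Estimate \eqref{eq:key} avoids this cancellation because it uses only the loop that is currently ahead.
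\end{rem}

\subsection{Optimal Consensus with Real-Time Gradients}

\begin{thm}\label{thm:opt}
Suppose Assumptions \ref{ass:cost}--\ref{ass:graph} hold, and choose $\alpha,\beta,\e$ as in Lemma~\ref{lem:red}. Then controller \eqref{ctr} achieves robust optimal consensus for agents \eqref{sys:agent} if and only if \eqref{eq:C} holds.
\end{thm}

\pb
By \eqref{eq:zeta}, $(\zeta,\theta)$ satisfies \eqref{sys:net} with gains $\e^{n_i-1}b_i$ and inputs $w_i=g_i+\e^{n_i-1}d_i$.

Suppose \eqref{eq:C} holds and $d$ is admissible. Then \eqref{eq:adm} and \eqref{eq:red1} imply \eqref{eq:fg}. By Theorem~\ref{thm:net}, $\theta$, $\zeta$ and $u$ are bounded, $\zeta\in L_2$, and $\zeta\to0$ if $T=\infty$. By the proof of Lemma~\ref{lem:red}, $z$, $\xi$ and their derivatives lie in $L_2$. They are therefore bounded, and they tend to zero if $T=\infty$. The same follows for $x$. Since $\bm1^\top v$ is constant, $v$ is bounded as well.

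Suppose \eqref{eq:C} fails. Take $(\zeta,\theta,w)$ from Theorem~\ref{thm:net}(ii) for the gains $\e^{n_i-1}b_i$. Equations \eqref{ctr:c} and \eqref{eq:z} form a globally Lipschitz system in $(z,r,v)$ with input $\zeta$. Solve it from any initial state, recover the plant state from $(z,\zeta,r)$, and set $d_i=\e^{1-n_i}(w_i-g_i)$. This gives a closed-loop solution. By \eqref{eq:fg} and \eqref{eq:red1}, $\|d\|_t\le c_0+C\|\zeta\|_t$.

Since $N\ge2$, at each time some $\zeta_j$ vanishes. By \eqref{ctr:b}, $r_j-y^\star$ is then a linear combination of entries of $x$. Hence, pointwise in time,
\[
|\bar r|+|\zeta|\le C(|x|+|\Pi r|).
\]
With \eqref{eq:red2} this gives $\|\zeta\|_t\le c_0+C\|x\|_t$, so $d$ is admissible. If $x$ were bounded, then $\Pi r$ and $\zeta$ would be bounded too. Thus the plant state is unbounded.
\pe

\begin{cor}\label{cor}
In the setting of Theorem~\ref{thm:opt}, let $\Nu$ be a Nussbaum function. Robust optimal consensus is achieved in each of the following cases.

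(i) All $b_i$ have the same sign.

(ii) The signs are arbitrary and $s^{-1}\max_{[0,s]}|G|\to\infty$ as $s\to\infty$.
\end{cor}

\pb
By \eqref{eq:Q} and \eqref{eq:JQ}, $Q_\sigma$ is bounded at infinity exactly when $-\sigma G(\theta)/\theta$ is bounded above. Thus \eqref{eq:A} is equivalent to $\limsup Q_\sigma=\infty$ for both signs, which gives (i).

For (ii), write $J_\sigma=J_{-\sigma G}$. By \eqref{eq:JQ}, $\max_\sigma J_\sigma(s)/s\to\infty$. Suppose \eqref{eq:C} fails for $\Sigma=\{\pm1\}$. Then, for some $C$, the two closed sets $\{s:J_\sigma(s)\le Cs\}$ cover a half-line and are disjoint on it. One of them contains that half-line, which contradicts \eqref{eq:A}.
\pe

The sufficiency argument also applies to more general agents.

\begin{thm}\label{thm:ext}
Suppose Assumptions \ref{ass:cost}--\ref{ass:graph} hold, and choose $\alpha,\beta,\e$ as in Lemma~\ref{lem:red}. Robust optimal consensus is achieved in each of the following settings.

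(i) Agent $i$ uses its own locally Lipschitz function $\Nu_i$ in \eqref{ctr}. Its gain $b_i(t)$ is measurable and takes values in a compact interval $I_i$ not containing zero. The functions $K_i(\theta)=\int_0^\theta\min_{b\in I_i}(-b\Nu_i)$ satisfy $\limsup_{s\to\infty}\min_iQ_{K_i}(s)=\infty$.

(ii) The gains are constant, \eqref{eq:C} holds, and
\[
y_i^{(n_i)}=b_iu_i+\vartheta_i^\top\phi_i(t,y_i,\dots,y_i^{(n_i-1)})+d_i .
\]
Here $\vartheta_i$ is an unknown constant vector. The known function $\phi_i$ is locally Lipschitz, and is bounded on bounded sets of states uniformly in $t$. Law \eqref{ctr:a} is replaced by
\begin{gather*}
u_i=\Nu(\theta_i)(\zeta_i+\hat\vartheta_i^\top\phi_i),\qquad\dot{\hat\vartheta}_i=\phi_i\zeta_i,\\
\theta_i=\omega_i+\tfrac12|\hat\vartheta_i|^2,\qquad\dot\omega_i=\zeta_i^2,\qquad\omega_i(0)\ge0 .
\end{gather*}
\end{thm}

\pb
Let $w_i=g_i+\e^{n_i-1}d_i$. Lemma~\ref{lem:red} holds for arbitrary plant inputs, so \eqref{eq:fg} holds in both settings.

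In (i), we have $\frac{\rm d}{{\rm d}t}\big(\frac12\zeta_i^2+\e^{n_i-1}K_i(\theta_i)\big)\le\zeta_iw_i$. Lemma~\ref{lem:bar} needs only this inequality. The sufficiency proofs of Theorems \ref{thm:net} and \ref{thm:opt} then apply unchanged.

In (ii), $\theta_i\ge\|\zeta_i\|_t^2$ and $\dot\theta_i=\zeta_i(\zeta_i+\hat\vartheta_i^\top\phi_i)$. With $K_i=-\e^{n_i-1}b_iG$, we get
\[
\frac{\rm d}{{\rm d}t}\Big(\frac{\zeta_i^2}2+K_i(\theta_i)-\e^{n_i-1}\vartheta_i^\top\hat\vartheta_i\Big)=\zeta_iw_i .
\]
Since $\frac12|\hat\vartheta_i|^2\le\theta_i$, Lemma~\ref{lem:bar} applies with $c_2=1$. This adds $\sqrt\Theta$ to the right side of \eqref{eq:key}, so $\theta$ is bounded as before. Hence $\hat\vartheta_i$ and $\omega_i$ are bounded and $\zeta,w\in L_2$. The last display shows that $\zeta$ is bounded.

As in Theorem~\ref{thm:opt}, $z$ and $\xi$ are bounded and tend to zero if $T=\infty$. Thus $x$, $v$, $\phi_i$ and $u_i$ are bounded. Finally, $\dot\zeta$ is the sum of a bounded function and an $L_2$ function, so $\zeta$ is uniformly continuous. If $T=\infty$, Barbalat's lemma gives $\zeta\to0$, and then $x\to0$.
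\pe

\subsection{Type B Functions Can Fail Without Perturbations}

The necessity part of Theorem~\ref{thm:opt} uses a perturbation. One might still hope that, for $d=0$, the same-sign hypothesis of \cite[Theorem 2]{tang} can be deleted for all type B functions. No fixed tuning allows this.

\begin{thm}\label{thm:counter}
Consider two agents with $n_i=3$, $f_i(y)=y^2/2$, $a_{12}=a_{21}=1$, $p_i(\lambda)=(1+\lambda)^2$ and $d=0$. Let $\alpha,\beta,\e>0$ be arbitrary, and let $b_1=-b_2=b$ with $b>0$ sufficiently small. Then there are a $C^\infty$ type B function $\Nu$ and an initial state for which $\theta$ is unbounded under \eqref{ctr}.
\end{thm}

\pb
Let $X\in\R^9$ collect the two plant states, $r_1$, $r_2$ and $\nu=v_1-v_2$. With $k_i=-b_i\Nu(\theta_i)$, the closed loop is $\dot X=F(k_1,k_2)X$, $\dot\theta_i=\zeta_i^2$. Explicitly,
\begin{align*}
y_i^{(3)}&=-k_i\zeta_i,\qquad\dot\nu=2\alpha\beta(r_1-r_2),\\
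\dot r_1&=-\alpha y_1-\beta(r_1-r_2)-\nu,\\
\dot r_2&=-\alpha y_2+\beta(r_1-r_2)+\nu .
\end{align*}
Define the polynomials
\begin{gather*}
D=\lambda^2+2\beta\lambda+4\alpha\beta,\\
A=\lambda(1+\e\lambda)^2+\alpha,\qquad B=(1+\e\lambda)^2D+\alpha\lambda .
\end{gather*}
Eliminating $r$ and $\nu$ gives the transfer relations
\begin{equation}\label{eq:tf}
\zeta_1+\zeta_2=\frac A\lambda(y_1+y_2),\quad\zeta_1-\zeta_2=\frac BD(y_1-y_2).
\end{equation}
Hence the characteristic polynomial of $F(k_1,k_2)$ is
\[
\chi=\lambda^7D+\tfrac12(k_1+k_2)\lambda^3(AD+\lambda B)+k_1k_2AB .
\]
We need three properties for small $b$. By symmetry, they also hold with the agents exchanged.

\emph{(a) If $|k_1|=b$, then for every $k_2\in\R$ the matrix $F$ has an eigenvalue with positive real part.}

For $k_2=0$, four roots of $\chi$ are asymptotic to the fourth roots of $-\alpha k_1/2$ as $b\to0$. At least one of them has positive real part.

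Let $k_2\ne0$, and suppose all roots lie in the closed left half-plane. Write $\chi=\sum\chi_j\lambda^j$ and $AB=\sum\pi_j\lambda^j$, where $\pi_0,\dots,\pi_3>0$. The Routh--Hurwitz conditions give $\chi_j\ge0$ and $\chi_0\chi_3\le\chi_1\chi_2$. Since $A(0)D(0)=\pi_0$, it follows that $k_1k_2>0$ and
\[
0\le\pi_3+\frac{\pi_0}2\Big(\frac1{k_1}+\frac1{k_2}\Big)\le\frac{\pi_1\pi_2}{\pi_0}.
\]
But $|1/k_1+1/k_2|\ge1/b$, so this is impossible for small $b$.

\emph{(b) If $k_1\ne0$, then $F(k_1,0)$ is detectable from $\zeta_2$.}

Suppose $F(k_1,0)X=\lambda X$ with $\operatorname{Re}\lambda\ge0$ and $\zeta_2=0$. If $\lambda\ne0$, then $y_2=r_2=0$, so $\nu=-\beta r_1$ and $(\lambda+2\alpha)r_1=0$. Hence $r_1=\nu=y_1=0$. If $\lambda=0$, then $\zeta_1=0$, $y_1=r_1=r_2=y_2$ and $y_1+y_2=0$, so $\nu=0$ as well. In both cases $X=0$.

Output injection now gives the following consequence. If $k_1$ is eventually a nonzero constant, $k_2$ is bounded and $\zeta_2\in L_2$, then $X\in L_2$ and $X\to0$.

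\emph{(c) The matrix $F(-b,b)$ has a simple positive eigenvalue that exceeds the real parts of all other eigenvalues. Its eigenvector satisfies $|\zeta_1|>|\zeta_2|$.}

Here $\chi=\lambda^7D-b^2AB$. As $b\to0$, two roots tend to the stable roots of $D$, and seven are asymptotic to the seventh roots of $\alpha b^2$. This gives the eigenvalue $\lambda$. For its eigenvector, \eqref{eq:tf} yields
\[
\zeta_1+\zeta_2=bA(\lambda)\lambda^{-4}(\zeta_1-\zeta_2).
\]
By (b), $\zeta_2\ne0$. Hence $\zeta_1\neq\zeta_2$ and $\zeta_1^2-\zeta_2^2>0$.

We now construct bounded $C^\infty$ functions $\Nu_n$ on $\R$, levels $S_n$, and nested closed balls $U_n\subset\R^9\times(0,1)^2$ of initial states $(X(0),\theta(0))$. They will have two properties:
\begin{itemize}
\item $\Nu_n=\sigma_n:=(-1)^n$ on $[S_n,\infty)$;
\item under $\Nu_n$, every solution starting in $U_n$ has $\max_i\theta_i>S_n$ at some time.
\end{itemize}
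We will also have $S_{n+1}>S_n+1$ and $\Nu_{n+1}=\Nu_n$ on $(-\infty,S_n]$. Start with $\Nu_0\equiv1$, $S_0=0$ and any ball $U_0$. Since $\Nu_n$ is bounded, its closed loop defines a complete smooth flow.

\emph{Step 1: A prescribed agent takes the lead.} Take a solution from $U_n$, and suppose $\theta_1$ and $\theta_2$ do not both tend to infinity. The larger limit exceeds $S_n$, and the smaller one is finite. By (b), $X\in L_2$ and $X\to0$. The solution thus converges to an equilibrium, whose linearization $\operatorname{diag}(F,0)$ has an eigenvalue with positive real part by (a). By (F3) for the time-one map, such initial states form a null set.

For almost every point of $U_n$, both $\theta_i$ therefore tend to infinity, and $X$ eventually obeys the constant system in (c) or its mirror image. The initial states for which $X$ has no component along the dominant eigenvector at some integer time also form a null set. Fix an interior point of $U_n$ outside both null sets. Let $i$ be the agent with $b_i\sigma_n>0$, and let $j$ be the other one. By (c), there is a time $t_*$ with
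\begin{equation}\label{eq:lead}
\theta_i(t_*)>\theta_j(t_*)>S_n+1,\qquad\zeta_i(t_*)\ne0 .
\end{equation}
Put $R=\theta_i(t_*)$.

\emph{Step 2: A short oscillation.} By Sard's theorem, we can choose a level $s\in(S_n,S_n+1)$ above $\theta_1(0)$ and $\theta_2(0)$ that each agent $l$ crosses with $\zeta_l\ne0$. Add $\Psi'$ to $\Nu_n$, where $\Psi$ is smooth, is supported in $[s,s+\delta]\subset(S_n,S_n+1)$, and satisfies $|\Psi|\le\delta$. Let $\Psi$ oscillate so fast that the positive and negative parts of $\Nu_n+\Psi'$ each have integral at least $n(R+3)$ over this interval.

We claim that the state at time $t_*$ tends to its former value as $\delta\to0$. Use coordinates $(X^\circ,\zeta,\theta)$, where $X^\circ$ is $X$ without $\ddot y_1,\ddot y_2$. Both $\dot X^\circ$ and $g$ in \eqref{eq:zeta} are fixed linear functions of $(X^\circ,\zeta)$. Moreover,
\[
\frac{\rm d}{{\rm d}t}\Big(\frac{\zeta_l^2}2-\e^2b_l\Psi(\theta_l)\Big)=\e^2b_l\Nu_n(\theta_l)\zeta_l^2+\zeta_lg_l,
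\]
and the right side does not contain $\Psi$. An agent that reaches $s$ with $\zeta_l$ bounded away from zero therefore crosses $[s,s+\delta]$ in time $O(\delta)$. Meanwhile the whole state changes by $O(\delta)$. Outside these two time intervals the equations are unchanged, so the claim follows from continuous dependence.

Fix $\delta$ so small that \eqref{eq:lead} persists and the new value $R'$ of $\theta_i(t_*)$ is less than $R+1$.

\emph{Step 3: A large lobe and a change of sign.} Modify the function on $(R',\infty)$, which leaves the solution on $[0,t_*]$ unchanged. For $\delta'\in(0,1)$, put $S_{n+1}=R'+\delta'$. Choose the smooth modification $\Nu_{n+1}$ so that:
\begin{itemize}
\item $\sigma_n\Nu_{n+1}\ge-1$ on $[R',S_{n+1}]$;
\item $\Nu_{n+1}=-\sigma_n$ on $[S_{n+1},\infty)$;
\item over $[0,S_{n+1}]$, the positive part of $\sigma_n\Nu_{n+1}$ has at least $n$ times the integral of its negative part.
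\end{itemize}
A sufficiently tall bump in $(R',S_{n+1})$ ensures the last requirement.

Suppose $\max_l\theta_l$ never exceeds $S_{n+1}$. Then $\int_{t_*}^\infty\zeta_i^2\le\delta'$ and $\int_{t_*}^\infty\zeta_j^2\le R'+1$. The linear equation for $X^\circ$ bounds the $L_2$ norm of $g_i$ on $[t_*,t_*+1]$ by a constant $C$ independent of $\delta'$ and of the bump. On this interval, \eqref{eq:energy} gives
\[
\tfrac12\zeta_i(t)^2\ge\tfrac12\zeta_i(t_*)^2-\e^2b\delta'-C\sqrt{\delta'} .
\]
For small $\delta'$, this contradicts $\int_{t_*}^{t_*+1}\zeta_i^2\le\delta'$. Fix such a $\delta'$. Then $\max_l\theta_l$ exceeds $S_{n+1}$ at some time. By continuity, the same holds on a small closed ball $U_{n+1}\subset U_n$ around the chosen initial state. This completes the induction.

Let $\Nu$ be the smooth function that agrees with $\Nu_n$ on $[0,S_n]$ for every $n$. Since $S_{n+1}<R+2$, Step 2 gives $G_\pm(\theta)\ge n\theta$ on $[S_n+1,S_{n+1}+1]$. Step 3 gives the ratio conditions in \eqref{eq:B}. Thus $\Nu$ is of type B.

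Take an initial state in $\bigcap_nU_n$. For each $n\ge1$, its solution under $\Nu$ agrees with the one under $\Nu_n$ until $\max_l\theta_l$ reaches $S_n$. Hence $\theta$ is unbounded on the maximal interval of existence.
\pe

\section{Examples}\label{sec:ex}

We evaluate condition \eqref{eq:C} analytically in two cases.

{\em Example 1 (the usual functions).} For $\Nu(\theta)=\theta^2\sin\theta$, we have $G(\theta)=-\theta^2\cos\theta+O(\theta)$ and $M_{\pm1}(s)\sim s^2$. Thus \eqref{eq:C} holds for every sign pattern. This function is not of type B, because $G_+/G_-\to1$.

For $K=-bG$, the Cauchy--Schwarz inequality gives $H_K(s)\ge M(s)^2/s$, and a linear profile of slope $|b|(s+O(1))$ is feasible. Hence $H_K(s)\sim b^2s^3$. By Theorem~\ref{thm:gain}, the supremum of $\|\zeta\|_t^2$ over inputs of energy at most $\mathcal E$ is asymptotic to $(\mathcal E/b^2)^{1/3}$ as $\mathcal E\to\infty$.

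For $\Nu(\theta)=e^{\theta^2}\sin\theta$, the lobe areas $\Lambda_k=\int_{k\pi}^{(k+1)\pi}|\Nu|$ satisfy $\Lambda_k\ge2e^{k^2\pi^2}$ and $\Lambda_{k+1}\ge e^{(2k+1)\pi^2}\Lambda_k$. Each lobe thus eventually outweighs any fixed multiple of all earlier lobes. For any intervals $I_i$ in Theorem~\ref{thm:ext}(i), it follows that $\max_{[0,s]}K_i\ge c\,e^{(s-3\pi)^2}$ for some $c>0$ and all large $s$. This one function therefore handles mixed signs and time-varying gains together, for any number of agents.

Estimate \eqref{eq:key} also covers persistent disturbances, which \cite{tang} examines by simulation over a finite time window. In the setting of Theorem~\ref{thm:opt}, for any $d$ it gives
\[
\min_iH_i(\Theta(t))^{1/2}\le C\big(1+\sqrt{\Theta(t)}+\|d\|_t\big).
\]
Let $d$ be bounded. For either function, $\Theta$ is then bounded on bounded time intervals, so solutions are global. By \eqref{eq:red1}, for every sign pattern and as $t\to\infty$,
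\[
\int_0^t|x|^2=\begin{cases}O(t^{1/3}),&\Nu=\theta^2\sin\theta,\\[2pt]O(\sqrt{\log t}),&\Nu=e^{\theta^2}\sin\theta.\end{cases}
\]
These are bounds on the accumulated error. No uniform pointwise bound is claimed in this case.

{\em Example 2 (a sharp threshold).} Let $\varphi\ge0$ be a smooth function supported in $[1,2]$ with maximum $1$. For $a\ge0$, set $s_n=4^n(n!)^a$ and $\Nu=G'$, where
\[
G(\theta)=\sum_{n\ge1}(-1)^n\,n\,s_n\,\varphi(\theta/s_n).
\]
This is a Nussbaum function for every $a$, so it works whenever all directions agree.

Let $\sigma$ be the sign for which the $n$th bump is a peak of $-\sigma G$. For $2s_n\le s\le s_{n+2}$, the definition of $J$ gives
\[
\tfrac12n^2s_n\le J_{-\sigma G}(s)\le\sum_{k\le n}k^2s_k\le\tfrac43n^2s_n .
\]
Use the upper bound on $[s_{n+1},s_{n+2}]$, and the lower bounds for both signs at $s=2s_{n+1}$. It follows that \eqref{eq:C} holds for mixed directions exactly when
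\[
\frac{n^2s_n}{s_{n+1}}=\frac{n^2}{4(n+1)^a}
\]
is unbounded. By Theorem~\ref{thm:opt}, robust optimal consensus with mixed directions is achieved if and only if $a<2$. The simpler test in Corollary~\ref{cor}(ii) covers only $a<1$.

\section{Conclusion}\label{sec:con}

For a common function and constant gains, condition \eqref{eq:C} characterizes boundedness of scalar Nussbaum loops under finite-gain interconnections. It also characterizes robust optimal consensus under the real-time gradient controller \eqref{ctr} with the tuning of Lemma~\ref{lem:red}. The usual Nussbaum functions satisfy it for all sign patterns, whereas the type B property does not guarantee it. For the unperturbed problem, and for time-varying gains or agent-dependent functions, our conditions are proved only to be sufficient. Exact conditions in those settings remain open.

\end{document}
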